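# Discontinuous Hamiltonian dynamics for targets of bounded variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discontinuous Hamiltonian Monte Carlo rests on a selection principle: smooth the target, solve Hamilton's equations, and remove the smoothing. We prove this principle under Laplace momentum, in any dimension, for every density of locally bounded variation and almost every choice of masses. If the derivative of the density has no Cantor part, every choice of masses is allowed. Although the force is only a measure, the smoothed flows converge in measure to a deterministic, reversible, energy- and volume-preserving flow. The limit is the unique solution with bounded compression of a differential equation on the graph of the potential. For bounded densities of finite variation, we give a sampler that leaves the target exactly invariant and converges to this flow using only density evaluations. We also show that bounded variation is necessary for a finite mean rate of direction changes, and that selection can fail at exceptional masses.

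## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987) generates proposals by following a differential equation driven by the gradient of the log density. Discrete parameters, constraints and threshold likelihoods all produce densities without such a gradient. Pakman & Paninski (2013) and Afshar & Domke (2015) handled discontinuities by reflecting or refracting the trajectory. Nishimura, Dunson & Lu (2020) proposed to define the dynamics as a limit of smoothed dynamics. They also showed that Laplace momentum admits a coordinate-wise integrator that conserves energy exactly.

This leaves open for which targets the dynamics exists and can be computed. Nishimura et al. (2020) assert that the limit exists for piecewise smooth potentials. They prove volume preservation for piecewise constant potentials with flat interfaces, analyse their integrator for interfaces perpendicular to the coordinate axes, and expect both results to hold more widely. For Laplace momentum, Nishimura, Zhang & Suchard (2021, Theorem 2.1) prove existence and uniqueness when the potential is twice continuously differentiable and the zero sets of its partial derivatives are manifolds of lower dimension. Integrators for curved interfaces, such as those of Tao & Jin (2022), must locate the interface and compute its normal.

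The general theory of rough differential equations does not settle the question. For Hamilton's equations in arbitrary dimension, it requires the *force* to have Sobolev regularity (DiPerna & Lions, 1989) or bounded variation (Bouchut, 2001; Ambrosio, 2004). Under Gaussian momentum, a bounded force in $H^{3/4}$ also suffices (Champagnat & Jabin, 2010). The force of a discontinuous potential is not even a function.

This article shows that, under Laplace momentum, it is enough for the *density* to have locally bounded variation, provided the masses avoid a null set. This is one full derivative less than Ambrosio's theorem requires. The class includes all log-concave densities, all Sobolev densities and uniform distributions on sets of finite perimeter. The discontinuities may be dense. We prove existence, uniqueness and selection in Section 2, construct a convergent integrator for bounded densities of finite variation in Section 3, and examine the necessity of the assumptions in Section 4. All convergence is in measure, and hence almost everywhere along subsequences. We claim no rates of convergence or mixing.

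Our approach is to move the dynamics to the graph of the potential, with its jumps filled in by vertical walls. Between sign changes of the momentum, the position follows a straight line. The graph above almost every line is a simple curve, so the motion reduces to a scalar equation. Filling in jumps adapts the graph completions of Bressan & Rampazzo (1988), and our notion of solution follows Ambrosio (2004). That a rough coefficient is harmless when it depends on an independently evolving variable is an idea used by Le Bris & Lions (2004). Here position and momentum drive each other, and the coefficient is a measure.

## 2. Hamiltonian dynamics for targets of bounded variation

### 2.1. Review of dynamics based on Laplace momentum

Let $\pi\ge0$ be a possibly unnormalized density on $\mathbb R^d$. Given masses $m\in(0,\infty)^d$, put
$$U(\theta)=-\log\pi(\theta),\qquad K(p)=\sum_i|p_i|/m_i,\qquad H=U+K.$$
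The phase space is $Z=\{\pi>0\}\times\mathbb R^d$, and $R(\theta,p)=(\theta,-p)$ is the momentum flip. Hamilton's equations are
$$\frac{d\theta}{dt}=v(p),\qquad \frac{dp}{dt}=-\nabla U(\theta),\qquad v_i(p)=\operatorname{sign}(p_i)/m_i. \tag{1}$$
Off the coordinate hyperplanes, $v(p)$ belongs to the set $\mathcal V$ of the $2^d$ vectors with entries $\pm1/m_i$.

### 2.2. Densities of bounded variation

We write $\pi\in BV_{\rm loc}$ if $\pi$ is locally integrable and its distributional gradient $D\pi$ is a locally finite measure. We write $\pi\in BV$ if $\pi$ is integrable and $D\pi$ is finite. The gradient has an absolutely continuous part, a Cantor part and a jump part:
$$D\pi=\nabla\pi\,d\theta-\nu\,|D^c\pi|-\big(e^{-U^-}-e^{-U^+}\big)\,\nu\,\mathcal H^{d-1}|_{\Omega_j}.$$
These are carried by disjoint Borel sets $\Omega_a,\Omega_c,\Omega_j$, of which $\Omega_a$ has full Lebesgue measure. The unit vector $\nu$ points towards higher potential. On the jump set $\Omega_j$, the one-sided values of the potential are $U^-<U^+\le\infty$. On $\Omega_a\cup\Omega_c$, we take the approximate limit of $\pi$ as its value. See Ambrosio, Fusco & Pallara (2000, Ch. 3).

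**Definition 1.** The mass vector $m$ is *transversal* for $\pi$ if $|D^c\pi|(\{\nu\cdot v=0\})=0$ for every $v\in\mathcal V$.

For a fixed unit vector $\nu$, the masses for which some $v\in\mathcal V$ is orthogonal to $\nu$ form a null set. By Fubini's theorem, almost every $m$ is therefore transversal. Every $m$ is transversal when $D^c\pi=0$. This covers Sobolev densities, log-concave densities, and densities that are Lipschitz on each piece of a locally finite partition into sets of locally finite perimeter.

### 2.3. Hamilton's equations on the graph of the potential

Let $G\subset\mathbb R^{d+1}$ consist of the points $x=(\theta,u)$ listed below, restricted to finite $u$. We equip it with a unit normal $N=(N_\theta,N_u)$ and a surface measure $\sigma$. Here $\nabla U=-\nabla\pi/\pi$ and $W=(1+|\nabla U|^2)^{1/2}$.

| Position | Height | Normal $N$ | Measure $\sigma$ |
|---|---|---|---|
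| $\theta\in\Omega_a$ | $u=U(\theta)$ | $(-\nabla U,1)/W$ | $W\,d\theta$ |
| $\theta\in\Omega_c$ | $u=U(\theta)$ | $(-\nu,0)$ | $\pi^{-1}\lvert D^c\pi\rvert$ |
| $\theta\in\Omega_j$ | $U^-<u<U^+$ | $(-\nu,0)$ | $\mathcal H^{d-1}(d\theta)\,du$ |

When $U$ is smooth, the clock $d\tau=W\,dt$ turns (1) into
$$t'=N_u(x),\qquad \theta'=N_u(x)v(p),\qquad u'=-N_\theta(x)\cdot v(p),\qquad p'=N_\theta(x), \tag{2}$$
where a prime denotes $d/d\tau$. Equation (2) has bounded coefficients and makes sense for every $\pi\in BV_{\rm loc}$. It conserves $u+K(p)$.

On a wall, $t$ and $\theta$ are frozen while $p$ moves along $-\nu$, until $u$ reaches an end of the wall. This is the reflection and refraction rule of Nishimura et al. (2020).

**Definition 2.** A *trajectory* from $z=(\theta_0,p_0)$ is a Lipschitz curve $\gamma=(t,\theta,u,p)$ on $[0,\infty)$ with $\gamma(0)=(0,\theta_0,U(\theta_0),p_0)$ such that, for almost every $\tau$, we have $x\in G$, all $p_i\ne0$, and (2). A random trajectory has *bounded compression* if for each $T$ there is a constant $C_T$ with
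$$\mathbb E\int_0^\infty f(x,p)\,1\{t<T\}\,d\tau\le C_T\int f\,d\sigma\,dp \tag{3}$$
for all Borel $f\ge0$.

Condition (3) makes the solution insensitive to changes of $N$ on $\sigma$-null sets. For a smooth Hamiltonian and a bounded initial density, it follows from Liouville's theorem.

### 2.4. Existence, uniqueness and the selection principle

**Theorem 1.** *Let $\pi\in BV_{\rm loc}$ be nonnegative and let $m$ be transversal. There is a measurable family of trajectories $\gamma_z$, defined for almost every $z\in Z$, with the following properties.*

*(i) For every open interval $I$ and Borel $f\ge0$,*
$$\int_Z\int_0^\infty f(x,p)\,1\{t\in I\}\,d\tau\,dz\le|I|\int f\,d\sigma\,dp. \tag{4}$$

*(ii) If $z_0$ has a density, every random trajectory from $z_0$ with bounded compression equals $\gamma_{z_0}$ almost surely.*

*(iii) For almost every $z$, we have $t(\tau)\to\infty$, and the momentum changes sign finitely often in bounded time.*

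*(iv) For each $s\ge0$ and almost every $z$, exactly one $\tau$ satisfies $t(\tau)=s$. Let $\Psi_s(z)$ be the value of $(\theta,p)$ there. Then $\Psi_s$ preserves Lebesgue measure on $Z$, and, for $s,t\ge0$, almost everywhere*
$$H\circ\Psi_t=H,\qquad \Psi_s\circ\Psi_t=\Psi_{s+t},\qquad (R\circ\Psi_t)^2=\mathrm{id}.$$

In particular, when $\pi$ is a probability density, drawing $p$ with density proportional to $e^{-K}$ and applying $\Psi_t$ gives a $\pi$-reversible transition.

We say that $\pi_n\to\pi$ *in area* if $\pi_n\to\pi$ locally in measure and the surface measures $\sigma_n$ converge vaguely to $\sigma$ on $\mathbb R^{d+1}$.

**Theorem 2.** *Let $\pi,\pi_n\in BV_{\rm loc}$ be nonnegative, let $m$ be transversal for all of them, and let $\pi_n\to\pi$ in area. Then, for every $t\ge0$, their flows satisfy $\Psi^n_t\to\Psi_t$ locally in measure on $Z$.*

*In particular, let $\phi_n$ be any smooth probability densities whose supports shrink to the origin. If $m$ is transversal for $\pi$, the conclusion holds for $\pi_n=\phi_n*\pi$. If $U$ is also locally bounded, it holds for $\pi_n=\exp(-\phi_n*U)$.*

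The last statement is the selection principle. The limit does not depend on the mollifier, or on whether one smooths the density or the potential. The proofs are in the supplement, Sections S1–S3.

## 3. Integrator for general discontinuities via line averaging

### 3.1. Limitation of coordinate-wise updates

The integrator of Nishimura et al. (2020) updates coordinate $i$ by setting $\theta^*=\theta+\epsilon v_i(p)e_i$ and $\Delta U=U(\theta^*)-U(\theta)$, and then
$$(\theta,p_i)\leftarrow\begin{cases}(\theta^*,\ p_i-\Delta U/v_i(p)),& |p_i|/m_i>\Delta U,\\ (\theta,\ -p_i),&\text{otherwise.}\end{cases} \tag{5}$$
A *sweep* applies (5) to all coordinates in a fixed order.

The update conserves $H$. Followed by a flip of $p_i$, it is almost everywhere an involution whose pieces are compositions of translations, shears and reflections. It therefore preserves volume for every measurable $U$.

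When one update crosses a wall, however, the whole jump in potential is charged to one component of $p$. Equation (2) calls for a change along $\nu$, which the integrator does not know.

### 3.2. Averaging the density along a line

We split each wall into many lower walls, so that the coordinates share the work of crossing it. Averaging in a single direction suffices. For a unit vector $\xi$ and an integer $L\ge1$, put
$$\pi_{\epsilon,L}(\theta)=\frac1L\sum_{k=0}^{L-1}\pi(\theta+k\eta\xi),\qquad \eta=\epsilon L^{-1/2}.$$
Treating the shifted points as an ensemble, as in Neal (2011), removes the bias of averaging.

**Algorithm 1.** *One transition with integration time $t$.*

1. Draw $k$ uniformly from $\{0,\dots,L-1\}$ and set $\theta\leftarrow\theta-k\eta\xi$. Draw $p$ with density proportional to $e^{-K}$.
2. Perform $\lfloor t/\epsilon\rfloor$ sweeps with the potential $-\log\pi_{\epsilon,L}$.
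3. Draw $k'\in\{0,\dots,L-1\}$ with probability proportional to $\pi(\theta+k'\eta\xi)$, and return $\theta+k'\eta\xi$.

The algorithm leaves $\pi$ invariant for every $\epsilon$ and $L$. Indeed, if the input has law $\pi$, then after Step 1 the pair $(\theta,k)$ has density $L^{-1}\pi(\theta+k\eta\xi)$. Step 2 preserves its marginal $\pi_{\epsilon,L}$, and Step 3 draws from the conditional distribution of the index. Each coordinate update costs $L$ density evaluations.

**Theorem 3.** *Let $\pi\in BV$ be a bounded probability density and let $m$ be transversal. Let $\epsilon\to0$, and assume one of the following:*

*(i) $\pi\in W^{1,1}(\mathbb R^d)$ and $L=1$;*

*(ii) the jump and Cantor parts of $|D\pi|$ give no mass to $\{\nu\cdot\xi=0\}$, and $L\to\infty$ with $\epsilon^2L\to0$.*

*Then the map in Step 2 converges to $\Psi_t$ locally in measure on $Z$. If the input $\theta$ has law $\pi$, the output of Algorithm 1 converges in probability to the position component of $\Psi_t(\theta,p)$.*

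Case (i) shows that the original integrator converges even for merely integrable gradients. In case (ii), almost every $\xi$ qualifies by Fubini's theorem, and $L$ may grow arbitrarily slowly. Thus the correct refraction is obtained without detecting an interface or computing a normal. The proof is in Section S4.

## 4. Necessity of the assumptions

### 4.1. Bounded variation and the rate of direction changes

Call $(\theta_t,v_t)$ a *zigzag process for $\pi$* if $v_t\in\mathcal V$ is piecewise constant, $\theta_t=\theta_0+\int_0^tv_s\,ds$, and $(\theta_t,v_t)$ has law $\pi\otimes\mathrm{Unif}(\mathcal V)$ at every time.

**Theorem 4.** *Let $\pi$ be a probability density. In any zigzag process for $\pi$, the expected number of sign changes of $v_i$ during $[0,T]$ is at least*
$$T\,|D_i\pi|(\mathbb R^d)/(2m_i),$$
*interpreted as infinite if $D_i\pi$ is not a finite measure. If $\pi\in BV$ and $m$ is transversal, the stationary flow of Theorem 1 attains equality for every $i$.*

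Hence a zigzag process with a finite mean switching rate exists for some choice of masses exactly when $\pi\in BV$. For smooth targets, the bound is the switching rate of the canonical zigzag sampler (Bierkens, Fearnhead & Roberts, 2019). The proof is in Section S5.

### 4.2. How selection fails at exceptional masses

**Theorem 5.** *There is a probability density $\pi\in BV(\mathbb R^2)$, with locally bounded potential $U$, for which every $m$ with $m_1\ne m_2$ is transversal, while the following holds for $m=(1,1)$. For any smooth compactly supported probability density $\phi$ and any sequence $\delta\to0$, the time-$1/2$ flows of the potentials $\delta^{-2}\phi(\cdot/\delta)*U$ fail to converge locally in measure.*

In this example, the place where a trajectory turns interleaves the binary digits of two initial coordinates. Three final coordinates then determine all four initial ones, and volume preservation prevents the fourth from having a deterministic limit. The proof is in Section S6.

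## References

Afshar, H. M. & Domke, J. (2015). Reflection, refraction, and Hamiltonian Monte Carlo. *Adv. Neural Inf. Process. Syst.* 28.

Ambrosio, L. (2004). Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158, 227–260.

Ambrosio, L., Fusco, N. & Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Bierkens, J., Fearnhead, P. & Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 1288–1320.

Bouchut, F. (2001). Renormalized solutions to the Vlasov equation with coefficients of bounded variation. *Arch. Ration. Mech. Anal.* 157, 75–90.

Bressan, A. & Rampazzo, F. (1988). On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B* 2, 641–656.

Champagnat, N. & Jabin, P.-E. (2010). Well posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. Partial Differential Equations* 35, 786–816.

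DiPerna, R. J. & Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 511–547.

Duane, S., Kennedy, A. D., Pendleton, B. J. & Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195, 216–222.

Gyöngy, I. & Krylov, N. (1996). Existence of strong solutions for Itô's stochastic equations via approximations. *Probab. Theory Related Fields* 105, 143–158.

Le Bris, C. & Lions, P.-L. (2004). Renormalized solutions of some transport equations with partially $W^{1,1}$ velocities and applications. *Ann. Mat. Pura Appl.* 183, 97–130.

Neal, R. M. (2011). MCMC using ensembles of states for problems with fast and slow variables such as Gaussian process regression. arXiv:1101.0387.

Nishimura, A., Dunson, D. B. & Lu, J. (2020). Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika* 107, 365–380.

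Nishimura, A., Zhang, Z. & Suchard, M. A. (2021). Hamiltonian zigzag sampler got more momentum than its Markovian counterpart. arXiv:2104.07694.

Pakman, A. & Paninski, L. (2013). Auxiliary-variable exact Hamiltonian Monte Carlo samplers for binary distributions. *Adv. Neural Inf. Process. Syst.* 26.

Tao, M. & Jin, S. (2022). Accurate and efficient simulations of Hamiltonian mechanical systems with discontinuous potentials. *J. Comput. Phys.* 450, 110846.

---

# Supplement to "Discontinuous Hamiltonian dynamics for targets of bounded variation"

## S1. Geometry of the graph

We use three standard facts from Ambrosio et al. (2000).

**Normal and area.** The indicator of the epigraph satisfies
$$D1_{\{u>U(\theta)\}}=N\sigma. \tag{S1}$$
To verify this, test against $\varphi(\theta)\psi(u)$ with smooth compactly supported factors. The $u$-component is immediate. The $\theta$-components follow from the chain rule (their Theorem 3.96), applied to $\int_{-\log\pi}^\infty\psi(u)\,du$, which is a $C^1$ Lipschitz function of $\pi$.

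**Projections.** The absolutely continuous and Cantor parts of $D\pi$ give no mass to $\{\pi=0\}$ (their Proposition 3.92). The table in Section 2.3 therefore shows that $e^{-u}\sigma$ projects onto $\mathbb R^d$ as the total variation of the vector measure $(D\pi,\pi\,d\theta)$. Likewise, $e^{-u}|N_{\theta,i}|\sigma$ projects to $|D_i\pi|$. If $U$ is locally bounded, then $U\in BV_{\rm loc}$ and $\sigma$ projects to the total variation of $(DU,d\theta)$.

**Slicing.** For a fixed vector $v\ne0$, almost every line $\{y+rv:r\in\mathbb R\}$, $y\in v^\perp$, has the following properties (their Theorems 3.107–3.108):

- The restriction $\pi_y(r)=\pi(y+rv)$ has locally bounded variation.
- At each point of $\Omega_j$ on the line, $\nu\cdot v\ne0$, and the one-sided limits of $\pi_y$ are the traces of $\pi$ on the corresponding sides.
- At every other point, both one-sided limits equal the approximate limit of $\pi$.

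Moreover, for a unit vector $v$, the measure $|v\cdot D\pi|$ is the integral over $y$ of the variation measures of $\pi_y$ (their Theorem 3.103).

If $\pi_n\to\pi$ in area, the epigraph indicators converge in $L^1_{\rm loc}$. By (S1), $N_n\sigma_n\to N\sigma$ vaguely. Since $|N_n-M|^2=1+|M|^2-2M\cdot N_n$, it follows that
$$\int f\,|N_n-M|^2\,d\sigma_n\,dp\to\int f\,|N-M|^2\,d\sigma\,dp \tag{S2}$$
for every $f\in C_c(\mathbb R^{2d+1})$ and every continuous $M:\mathbb R^{d+1}\to\mathbb R^{d+1}$.

**Lemma S1.** *Let $\lambda_n$ be probability measures whose supports shrink to the origin. Then $\lambda_n*\pi\to\pi$ in area. If $U$ is locally bounded, then $\exp(-\lambda_n*U)\to\pi$ in area.*

*Proof.* Convergence in measure follows from continuity of translations in $L^1_{\rm loc}$. Put $w=e^{-u}$ in the first case and $w=1$ in the second. Let $\mu$ be the projection of $w\sigma$, which is locally finite.

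The projection of $w\sigma_n$ is the total variation of a convolved vector measure, and so is at most $\lambda_n*\mu$. Thus the $\sigma_n$ are locally bounded, and for any vague limit point $\sigma_*$ the projection of $w\sigma_*$ is at most $\mu$. By (S1) and lower semicontinuity of total variation, $\sigma_*\ge\sigma$. These two inequalities force $\sigma_*=\sigma$. ∎

## S2. Uniqueness of trajectories

Assume that $m$ is transversal. For each $v\in\mathcal V$, fix a null Borel family of *exceptional* lines outside which the slicing properties hold. Delete from $\Omega_a$ all points on these lines. Delete from $\Omega_c$ all points where $\nu\cdot v=0$ for some $v\in\mathcal V$. This changes $G$ by a $\sigma$-null set, so by (3) it does not affect trajectories with bounded compression.

### S2.1. Motion with a fixed velocity

Call a Lipschitz curve $x=(\theta,u)$ on $[0,\tau_1]$ a *$v$-curve* if, almost everywhere,
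$$x\in G,\qquad \theta'=N_u(x)v,\qquad u'=-N_\theta(x)\cdot v.$$

**Lemma S2.** *For $v\in\mathcal V$, two $v$-curves with the same initial point agree on their common interval.*

*Proof.* The position remains on one line, say $\theta=y+rv$, and $r$ is nondecreasing.

If the line is exceptional, it contains no point of $\Omega_a$. Then $N_u=0$ along the curve, so $\theta$ is constant and $u'=\nu(\theta)\cdot v$. This determines the curve.

Otherwise, let
$$\Gamma=\{(r,w): w\text{ lies between }\pi_y(r-)\text{ and }\pi_y(r+)\}.$$
This closed set is a simple, locally rectifiable curve. Give it an arclength coordinate $\ell$, oriented so that $r$ is nondecreasing and each vertical segment runs from the left limit to the right limit. By slicing, $(r,e^{-u})\in\Gamma$ for almost every $\tau$. By continuity, this holds for every $\tau$.

We claim that $\ell(\tau)$ is increasing. Over an interval on which $r$ increases, so does $\ell$. Over an interval on which $r$ is constant, $N_u=0$ and $u'=\nu(\theta)\cdot v\ne0$. The graph has only one point above each point of $\Omega_c$, so $\theta\in\Omega_j$. The sign of $\nu\cdot v$ then shows that $u$ moves towards the trace on the forward side of the line. This proves the claim.

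The increment of $\ell$ therefore equals the length of the path $(r,e^{-u})$. Hence $\ell$ is absolutely continuous and
$$\ell'=\omega(\ell),\qquad \omega=\{N_u^2+e^{-2u}(N_\theta\cdot v)^2\}^{1/2}.$$
The Borel function $\omega$ is positive at all points of $\Gamma$ that come from $G$. Set $\omega=1$ at the others. The change-of-variables formula for monotone absolutely continuous functions gives
$$\tau=\int_{\ell(0)}^{\ell(\tau)}\frac{dl}{\omega(l)}.$$
The integrand is positive, so this identity determines $\ell(\tau)$. ∎

### S2.2. Changes of velocity

Call a trajectory *generic* if it has the following properties:

- No component of $p(0)$ vanishes.
- Each $p_i$ has finitely many zeros on bounded intervals.
- No two components vanish together.
- Each component changes sign at each of its zeros.

**Lemma S3.** *A random trajectory with bounded compression, whose initial state has a density, is almost surely generic. Two generic trajectories with the same initial point coincide.*

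*Proof.* The first property is clear. Fix $k$ and restrict to the event $|\gamma(0)|\le k$. On $[0,k]$, the curve then stays in a fixed compact set. By (3), the expected time spent in $\{|p_i|<\alpha\}$ is $O(\alpha)$. For $i\ne j$, the expected time spent in $\{|p_i|<\alpha,\ |p_j|<\alpha\}$ is $O(\alpha^2)$.

Since $|p_i'|\le1$, the $\alpha$-neighbourhood of a zero of $p_i$ lies in $\{|p_i|<\alpha\}$. Thus
$$\#\{\tau\in[0,k]:p_i(\tau)=0\}\le\liminf_{\alpha\to0}\frac1\alpha\int_0^k1\{|p_i|<\alpha\}\,d\tau.$$
By Fatou's lemma, this count has finite expectation. The same argument shows that the number of common zeros of $p_i$ and $p_j$ has expectation zero.

It remains to exclude a zero without a sign change. For $v\in\mathcal V$, let $\mathcal N_{v,i}$ be the set of $(x,p)$ such that, along some $v$-curve starting at $x$, the function
$$\tau\mapsto p_i+\int_0^\tau N_{\theta,i}(x(s))\,ds$$
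has an interior local extremum with value zero.

For fixed $x$, Lemma S2 shows that all these $v$-curves are restrictions of one maximal curve. A real function has only countably many local extreme values, so only countably many values of $p_i$ are possible. The set $\mathcal N_{v,i}$ is a projection of a Borel set of curves and parameters, and so is universally measurable. By Fubini's theorem, it is null for $d\sigma\,dp$.

By (3), the trajectory almost surely spends no time in any $\mathcal N_{v,i}$. But suppose that $p_i$ alone had an isolated zero without a sign change. The velocity would be the same on both sides, and all states shortly before that zero would belong to $\mathcal N_{v,i}$. This proves genericity.

Finally, suppose that two generic trajectories agree on $[0,\tau_*]$. Each has a constant velocity immediately after $\tau_*$. These velocities are equal: either no component vanishes at $\tau_*$, or the same single component changes sign in both. By Lemma S2 the curves $x$ agree for a further interval, and by (2) so do the momenta. There is therefore no finite last time of agreement. ∎

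## S3. Existence and stability

### S3.1. Convergence of approximate trajectories

Write (2) as $\gamma'=B\{N(x),v(p)\}$, where
$$B(N,v)=(N_u,\ N_uv,\ -N_\theta\cdot v,\ N_\theta)$$
is linear in $N$. Let $z_0$ be uniform on a set $Z_k=\{|z|\le k,\ H(z)\le k\}$ of positive measure. These sets exhaust $Z$, so convergence in probability for each $k$ implies local convergence in measure on $Z$.

**Lemma S4.** *Let $m$ be transversal. Let $\gamma_n=(t_n,x_n,p_n)$ be random curves with a common Lipschitz constant, with $t_n$ nondecreasing, and with $\gamma_n(0)\to(0,\theta_0,U(\theta_0),p_0)$ in probability. Suppose that $|\gamma_n'|\ge1$ almost everywhere on events $A_n$ whose probabilities tend to one. Suppose also that for each $T$ there is a constant $C_T$ such that*
$$\limsup_n\mathbb E\Big[1_{A_n}\int_{\{t_n<T\}}f(x_n,p_n)\,\big|\gamma_n'-B\{M(x_n),v(p_n)\}\big|^2d\tau\Big]\le C_T\int f|N-M|^2d\sigma\,dp \tag{S3}$$
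*for all nonnegative $f\in C_c$ and all continuous $M$ with $|M|\le1$. Then $\gamma_n$ converges in probability, locally uniformly, to a trajectory from $z_0$ with bounded compression.*

*Proof.* The laws are tight by the Arzelà–Ascoli theorem. Along a weakly convergent subsequence, use Skorokhod's representation to assume that $\gamma_n\to\gamma$ locally uniformly and $1_{A_n}\to1$, almost surely.

Taking $M=0$ in (S3) and applying Fatou's lemma gives (3) for $f\in C_c$, and hence for all Borel $f\ge0$. In particular, almost surely $x\in G$ and all $p_i\ne0$ for almost every $\tau$.

It follows that $B\{M(x_n),v(p_n)\}\to B\{M(x),v(p)\}$ boundedly and almost everywhere. Also $\gamma_n'\to\gamma'$ weakly in $L^2_{\rm loc}$. Weak lower semicontinuity and Fatou's lemma give
$$\mathbb E\int_{\{t<T\}}f(x,p)\,\big|\gamma'-B\{M(x),v(p)\}\big|^2d\tau\le C_T\int f|N-M|^2d\sigma\,dp.$$
Let $M\to N$ in $L^2_{\rm loc}(\sigma)$, using (3) to pass to the limit on the left. This proves (2).

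Now use the argument of Gyöngy & Krylov (1996). Along any two subsequences, every joint weak limit of $(\gamma_n,\gamma_{n'})$ consists of two trajectories with bounded compression and the same initial point. They coincide by Lemma S3. Thus $(\gamma_n)$ is Cauchy in probability. ∎

We also need to compose maps that converge only in measure.

**Lemma S5.** *Let $X_n\to X$ in probability in $\mathbb R^{2d}$. Suppose that the laws of $X_n$, restricted to events of probability tending to one, have uniformly bounded densities. If $g_n\to g$ locally in measure, then $g_n(X_n)\to g(X)$ in probability. If $X\in Z$ almost surely, convergence of $g_n$ on $Z$ suffices.*

*Proof.* Tightness and the density bound give $g_n(X_n)-g(X_n)\to0$ in probability. The same density bound holds for $X$. By Lusin's theorem, $g$ agrees with a continuous function outside a set of arbitrarily small measure. Hence $g(X_n)\to g(X)$ in probability. Applying this to $g=1_Z$ proves the last assertion. ∎

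### S3.2. Proof of Theorem 1

**Construction.** Let $\pi_n=\phi_n*\pi$ be smooth mollifications, with potentials $U_n$. Let $K_n(p)=\sum_i\kappa_n(p_i)/m_i$, where $\kappa_n\ge0$ is smooth, even and 1-Lipschitz, and $\kappa_n(s)=|s|$ for $|s|\ge1/n$.

The flow $\Phi_t^n$ of $U_n+K_n$ is complete on $\{\pi_n>0\}\times\mathbb R^d$. Indeed, bounded speed and energy conservation keep $\theta$ in a compact subset of $\{\pi_n>0\}$ for bounded times. This flow is reversible and preserves energy and volume.

Run it on the clock $d\tau=(1+|\nabla U_n|^2)^{1/2}dt$. The curve $\gamma_n=(t,\theta,U_n(\theta),p)$ satisfies $\gamma_n'=B(N_n,\nabla K_n)$. Volume preservation gives (4) for these curves, with $\sigma_n$ in place of $\sigma$.

Take $A_n=\{\pi_n(\theta_0)>0\}$, and let $\gamma_n$ be constant off this event. On $A_n$,
$$|\gamma_n'-B(M,v(p))|^2\le C|N_n-M|^2+C\,1\{\min_i|p_i|<1/n\}.$$
The last term contributes $O(1/n)$ to the expectation in (S3), and (S2) handles the first. Lemma S4 applies on every $Z_k$ and defines $\gamma_z$ as a limit in measure. Fatou's lemma and $\sigma_n\to\sigma$ give (i). Part (ii) follows from Lemma S3.

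**Physical time.** A trajectory from $Z_k$ satisfies $u+K(p)\le k$. For $t<T$, its position stays in a fixed ball $\mathcal D$. By (4),
$$\int_{Z_k}\int_0^\infty1\{t<T\}\,d\tau\,dz\le(T+1)e^k\int e^{-K}dp\int_{\theta\in\mathcal D}e^{-u}d\sigma<\infty.$$
Thus $t(\tau)\to\infty$. Together with genericity, this proves (iii).

Shrinking $I$ to a point $s$ in (4) shows that $\{\tau:t(\tau)=s\}$ has length zero for almost every $z$. This set is a nonempty interval, so it is a single point $\tau_s$.

If $\gamma_n\to\gamma_z$ locally uniformly and $t_n(\tau_n)\to s$, monotonicity now gives $\tau_n\to\tau_s$. Hence convergence of curves implies convergence at each fixed physical time. In particular, $\Phi^n_t\to\Psi_t$ locally in measure.

**Conservation laws.** Let $\mathcal L$ be Lebesgue measure on $Z$. Its image under $\Psi_t$ is dominated by Lebesgue measure, by passage to the limit. Apply Lemma S5 with $X_n=\Phi^n_t(z_0)$ and $g_n=\pi_ne^{-K_n}$. It gives $H\circ\Psi_t=H$, so $\Psi_t$ takes values in $Z$.

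Applying the lemma with $g_n=\Phi_s^n$ and with $g_n=R\Phi_t^nR$ gives the composition and reversibility identities. Finally, $S=R\Psi_t$ is an involution with $S_\#\mathcal L\le\mathcal L$. Therefore
$$\mathcal L=S_\#S_\#\mathcal L\le S_\#\mathcal L\le\mathcal L,$$
which proves volume preservation. ∎

### S3.3. Proof of Theorem 2

On $A_n=\{\pi_n(\theta_0)>0\}$, let $\gamma_n$ be the trajectory for $\pi_n$ given by Theorem 1. It satisfies (4) with $\sigma_n$, and
$$|\gamma_n'-B(M,v(p))|\le C|N_n-M|.$$
Thus (S2) implies (S3). By Lemma S4 and Theorem 1(ii), $\gamma_n\to\gamma_{z_0}$ in probability. Convergence at a fixed physical time follows as above.

The two mollified sequences converge in area by Lemma S1. Their members are smooth, so every mass vector is transversal for them. ∎

## S4. Convergence of the integrator

We prove Theorem 3 along a sequence $(\epsilon,L)=(\epsilon_n,L_n)$. Write $\pi_n=\pi_{\epsilon,L}$ and $U_n=-\log\pi_n$. In case (i), put $\bar\pi_n=\pi$. In case (ii), put
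$$\bar\pi_n(\theta)=\frac1\delta\int_0^\delta\pi(\theta+r\xi)\,dr,\qquad \delta=L\eta=\epsilon L^{1/2}.$$
By Lemma S1, $\bar\pi_n\to\pi$ in area. Bars will denote its potential, normal and surface measure.

### S4.1. Accuracy of the difference quotients

**Lemma S6.** *We have $\bar\pi_n\in W^{1,1}$. Let $g_n=\nabla\bar\pi_n$ and define*
$$r_n(\theta)=\sum_{h,i,\pm}\left|\frac{\pi_n(\theta+\epsilon h\pm\epsilon e_i/m_i)-\pi_n(\theta+\epsilon h)}{\pm\epsilon/m_i}-g_{n,i}(\theta)\right|,$$
*where $h$ ranges over the vectors with $h_l\in\{0,\pm1/m_l\}$. Then*
$$\|g_n\|_1=O(1),\qquad \|\pi_n-\bar\pi_n\|_1=o(\epsilon),\qquad \|r_n\|_1\to0.$$
*Moreover, $\int_{S_n}|g_n|\to0$ for all sets $S_n$ of measure $O(\epsilon)$.*

*Proof.* In case (i), difference quotients and their small translates converge to the gradient in $L^1$. The last assertion follows from integrability of $\nabla\pi$.

In case (ii), write $\bar\pi_n=\lambda_n*\pi$, where $\lambda_n$ is uniform on a segment, and put $D_\xi\pi=\xi\cdot D\pi$. The assumption on $\xi$ gives
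$$D\pi=\nabla\pi\,d\theta+a_0D_\xi\pi,$$
where $a_0=\nu/(\nu\cdot\xi)$ on the singular part and $a_0=0$ elsewhere. In particular, $a_0\in L^1(|D_\xi\pi|)$. By slicing, $\lambda_n*|D_\xi\pi|$ is absolutely continuous. Hence so is $\lambda_n*D\pi$, and $\|g_n\|_1\le|D\pi|(\mathbb R^d)$.

Given $\beta>0$, choose continuous compactly supported vector functions $\varphi$ and $a$ such that $D\pi-\varphi\,d\theta-aD_\xi\pi$ has total variation below $\beta$. The measure $\lambda_n*D_\xi\pi$ has density
$$q_n=\{\pi(\cdot+\delta\xi)-\pi\}/\delta.$$
Uniform continuity of $\varphi$ and $a$ therefore gives
$$\limsup_n\|g_n-\varphi-aq_n\|_1\le\beta. \tag{S4}$$
Since $\pi$ is bounded and $\|\pi(\cdot+y)-\pi\|_1\le C|y|$,
$$\|q_n\|_1\le C,\qquad \|q_n\|_\infty\le C/\delta,\qquad \|q_n(\cdot+y)-q_n\|_1\le C|y|/\delta.$$
Combine these bounds with (S4), use $\epsilon/\delta\to0$, and let $\beta\to0$. This proves the assertion about $S_n$ and shows that, for any fixed $c$,
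$$\sup_{|y|\le c\epsilon}\|g_n(\cdot+y)-g_n\|_1\to0. \tag{S5}$$

Finally, $\bar\pi_n(\theta)=\eta^{-1}\int_0^\eta\pi_n(\theta+r\xi)\,dr$. Hence $\|\pi_n-\bar\pi_n\|_1\le C\eta=o(\epsilon)$, and replacing $\pi_n$ by $\bar\pi_n$ in $r_n$ costs $o(1)$ in $L^1$. The resulting difference quotients are averages of translates of $g_{n,i}$ by $O(\epsilon)$. Thus (S5) gives $\|r_n\|_1\to0$. ∎

### S4.2. Proof of Theorem 3

Start from $z_0$ uniform on $Z_k$. Put $E=k+1$ and
$$A_n=\{U_n(\theta_0)+K(p_0)\le E\}.$$
The probability of $A_n$ tends to one, and we work on this event. Constants below may depend on $\pi,m,d,k,T$ and the test functions, but not on $n$ or on the parameter $\alpha$ introduced later.

**Interpolation.** Let $z^j=(\theta^j,p^j)$ be the state after $j$ sweeps. Define $\gamma_n$ by joining the points $(j\epsilon,\theta^j,U_n(\theta^j),p^j)$ linearly. Give the $j$th segment duration $|\zeta_j|$, where
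$$\zeta_j=(p^{j+1}-p^j,\ \epsilon).$$
Energy conservation bounds the change in height by $C|p^{j+1}-p^j|$. The curves therefore have a common Lipschitz constant, and $|\gamma_n'|\ge1$. We verify (S3).

Since $\pi$ is bounded, the states $z^j$ with $j\epsilon<T$ lie in a fixed box $\mathcal D\subset\mathbb R^{2d}$. Volume preservation gives, for every Borel $F\ge0$,
$$\mathbb E\Big[1_{A_n}\sum_{j\epsilon<T}\epsilon F(z^j)\Big]\le\frac{T+\epsilon}{|Z_k|}\int_{\mathcal D}F\,dz. \tag{S6}$$

Each coordinate update satisfies
$$|\Delta p_i|\le2m_i\,\big|\min\{U_n(\theta^*),E\}-U_n(\theta)\big|\le2m_ie^E|\pi_n(\theta^*)-\pi_n(\theta)|.$$
For an accepted move this is immediate. For a rejected move, $|p_i|/m_i$ is at most both $\Delta U$ and $E-U_n(\theta)$. Consequently,
$$|\zeta_j|\le C\epsilon\,(1+|g_n|+r_n)(\theta^j). \tag{S7}$$

**Discarding irregular sweeps.** Fix a small $\alpha>0$, and let
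$$S_n=\{|\pi_n-\bar\pi_n|+\epsilon(|g_n|+r_n)>\alpha\}.$$
By Lemma S6 and Markov's inequality, $|S_n|\le C\epsilon/\alpha$.

If $\theta^j\notin S_n$, all density values queried during that sweep are within $C\alpha$ of $\bar\pi_n(\theta^j)$. For small $\alpha$, these values and $\bar\pi_n(\theta^j)$ are at least $e^{-E}/2$. Each potential difference is then $O(\alpha)$. Choose $C_1$ so that all moves of the sweep are accepted if, in addition, $\min_i|p_i^j|>C_1\alpha$.

Call a sweep *irregular* if $\theta^j\in S_n$ or $\min_i|p_i^j|\le C_1\alpha$. By (S6), (S7) and Lemma S6, the expected total duration of irregular sweeps before time $T$ is at most $C\alpha+o(1)$. The integrand in (S3) is bounded, so their contribution has the same bound.

**The remaining sweeps.** During any other sweep, the velocity $v$ is constant and
$$\gamma_n'=B(\zeta_j/|\zeta_j|,v).$$
The mean value theorem for the logarithm, applied in (5), gives
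$$\big|\zeta_j-\epsilon\,(-\nabla\bar U_n(\theta^j),1)\big|\le C\epsilon\,(\alpha|g_n|+r_n)(\theta^j).$$
Throughout the sweep, $(x_n,p_n)$ stays within $C(\alpha+\epsilon)$ of $(\theta^j,\bar U_n(\theta^j),p^j)$.

Now use the identity
$$f\,|\zeta|\,\big|\zeta/|\zeta|-M\big|^2=f\,(1+|M|^2)|\zeta|-2fM\cdot\zeta.$$
Its right side is Lipschitz in $\zeta$, with uniformly continuous coefficients in $(x,p)$. The contribution of the sweep to (S3) is therefore at most
$$c_m\,\epsilon\,\bar W_n\,f\,|\bar N_n-M|^2+C\epsilon\{\rho(\alpha+\epsilon)(1+|g_n|)+r_n\}.$$
Here all functions are evaluated at $(\theta^j,\bar U_n(\theta^j),p^j)$, the constant $c_m$ depends only on the masses, and $\rho(s)\to0$ as $s\to0$.

Sum using (S6). The first term gives at most
$$\frac{c_m(T+\epsilon)}{|Z_k|}\int f|\bar N_n-M|^2d\bar\sigma_n\,dp.$$
Let $n\to\infty$, using (S2) and Lemma S6, and then let $\alpha\to0$. This proves (S3), with a constant independent of $f$ and $M$.

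**Conclusion.** By Lemma S4 and Theorem 1(ii), $\gamma_n\to\gamma_{z_0}$ in probability. Since $\epsilon\lfloor t/\epsilon\rfloor\to t$, the fixed-time argument of Section S3.2 gives $z^{\lfloor t/\epsilon\rfloor}\to\Psi_t(z_0)$.

The shifts in Steps 1 and 3 have length at most $\epsilon L^{1/2}\to0$. When the input has law $\pi$, the shifted initial states have uniformly bounded densities. Lemma S5 gives the assertion about the output. ∎

## S5. Proof of Theorem 4

Let $J_i$ be the number of sign changes of $s_i=m_iv_i$ during $[0,T]$, and assume $\mathbb EJ_i<\infty$. For $\varphi\in C_c^1$ with $|\varphi|\le1$,
$$\Big|\varphi(\theta_T)s_i(T)-\varphi(\theta_0)s_i(0)-\int_0^Ts_i(t)\,v_t\cdot\nabla\varphi(\theta_t)\,dt\Big|\le2J_i.$$
The endpoint terms have mean zero. At each time the velocity is independent of the position, and $\mathbb E(s_iv)=e_i/m_i$. Hence
$$\frac{T}{m_i}\Big|\int\pi\,\partial_i\varphi\,d\theta\Big|\le2\,\mathbb EJ_i.$$
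Taking the supremum over $\varphi$ proves the lower bound.

For the flow of Theorem 1, fix $T'>T$. At each zero, $p_i$ crosses the whole interval $(-\alpha,\alpha)$ once $\alpha$ is small. Thus
$$J_i\le\liminf_{\alpha\to0}\frac1{2\alpha}\int1\{t<T',\ |p_i|<\alpha\}\,|N_{\theta,i}(x)|\,d\tau.$$
The stationary weight $e^{-H(z)}$ equals $e^{-u-K(p)}$ along the trajectory. By (4), the expectation of the integral is at most
$$T'\,(1-e^{-\alpha/m_i})\int e^{-u}|N_{\theta,i}|\,d\sigma=T'\,(1-e^{-\alpha/m_i})\,|D_i\pi|(\mathbb R^d).$$
Fatou's lemma and $T'\downarrow T$ give the matching upper bound. ∎

## S6. Proof of Theorem 5

### S6.1. The potential

Use the canonical coordinates
$$a=\tfrac12(\theta_1+\theta_2),\qquad b=\tfrac12(\theta_1-\theta_2),\qquad P=p_1+p_2,\qquad Q=p_1-p_2.$$
For unit masses, $K=\max(|P|,|Q|)$. The velocity of $(a,b)$ is $(0,1)$ when $Q>|P|$, and $(1,0)$ when $P>|Q|$.

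For $a=\sum_{k\ge1}a_k2^{-k}\in[0,1)$, using terminating expansions at dyadic points, put
$$g(a)=\sum_{k\ge1}a_k4^{-k}.$$
Extend $g$ by $0$ on the left and by $1/3$ on the right. It is strictly increasing on $[0,1]$ and continuous at nondyadic points. Its jumps sum to $\sum_k2^{k-1}\cdot\frac23\,4^{-k}=\frac13$, so $Dg$ is purely atomic.

Let $F$ be the distribution function of $2g(c)$ for $c$ uniform on $(0,1)$. It is continuous. For nondyadic $c$, the difference $F(y)-c$ has the sign of $y-2g(c)$.

The map
$$(a,c)\mapsto g(a)+2g(c) \tag{S8}$$
produces the base-four digits $a_k+2c_k$. It is therefore injective on pairs of nondyadic points, and it sends the uniform law on the unit square to the uniform law on $[0,1]$.

Set
$$U_0(a,b)=F\{b-g(a)\},\qquad U=U_0+V,$$
where $V\ge0$ is smooth, vanishes on $[-2,2]^2$, and equals $a^2+b^2$ outside a compact set. The bounded function $U_0$ is nonincreasing in $a$ and nondecreasing in $b$. Its variation on a square of side $r$ is thus $O(r)$, and $e^{-U}\in BV(\mathbb R^2)$. Normalizing the density does not affect the dynamics.

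Since $\int\{F(b-y)-F(b-y')\}\,db=y'-y$, the measure $|D_aU_0|$ projects onto the $a$-axis as $Dg$. It is therefore carried by countably many lines and has no Cantor part. The Cantor part of the density consequently points along $(1,-1)$ in the original coordinates. Every $m$ with $m_1\ne m_2$ is transversal.

### S6.2. The smoothed trajectories

Fix $m=(1,1)$ and a sequence $\delta\to0$. Let $U_\delta$ be the mollified potentials, and let $\phi_\delta^a$ and $\phi_\delta^b$ be the marginals of the mollifier in the coordinates $(a,b)$. Draw the initial state uniformly from the set $\Lambda$ defined by
$$0<a_0<\tfrac12,\qquad -\tfrac14<b_0<0,\qquad 1<P_0<2,\qquad 0<c:=Q_0-P_0<\tfrac12.$$
The following statements hold for almost every initial state and all sufficiently small $\delta$ in the sequence.

The initial energy is $Q_0$, because $U_0=0$ for $b\le0$. Until time $1/2$, the trajectory does not encounter the mollification of $V$. Thus $P$ is nondecreasing and $Q$ is nonincreasing.

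The particle first moves in the $b$-direction. During this phase, the increase of $P$ is at most $(\phi_\delta^a*Dg)(a_0)$. This tends to zero for almost every $a_0$, because $Dg$ is singular. Energy conservation gives
$$Q-P=c-U_\delta(a_0,b)-o(1),$$
uniformly during the phase. Since $U_\delta(a_0,b)\to F\{b-g(a_0)\}$, the particle turns at a position
$$b_\delta\to b_*=g(a_0)+2g(c)\in(0,\tfrac14).$$
The turning time tends to $b_*-b_0\in(0,1/2)$.

After the turn, $P>Q$, because $P-Q$ is nondecreasing and its zeros are isolated by Lemma S3. The particle now moves in the $a$-direction, within $[a_0,a_0+1/2]\subset(0,1)$. By the distributional property of (S8), the further decrease of $Q$ is at most
$$\int_0^1\!\!\int\phi_\delta^b\{b_\delta-g(a)-y\}\,dF(y)\,da=\int_0^1\phi_\delta^b(b_\delta-y)\,dy\le1.$$
At the turn, $Q=P>1$. Hence $P>Q>0$ afterwards, and no second turn occurs by time $1/2$.

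### S6.3. Failure of convergence

Let $X_\delta$ be the value of $(a,\ b,\ P+U_\delta(a,b),\ Q)$ at time $1/2$. It is obtained from the initial state by a volume-preserving flow followed by a shear. Its density is therefore at most $1/|\Lambda|$.

By Section S6.2, its first three coordinates converge almost surely to
$$Y=\big(a_0+\tfrac12-b_*+b_0,\ \ b_*,\ \ Q_0\big).$$
Off a null set, $Y$ determines the initial state. Indeed, $b_*$ determines $a_0$ and $c$ by (S8). The first coordinate then determines $b_0$, and the third determines $P_0=Q_0-c$.

Suppose that the flows converged in measure on $\Lambda$. The fourth coordinate of $X_\delta$ would converge in probability to a Borel function $Q_*$ of the initial state. The law of $(Y,Q_*)$ would have density at most $1/|\Lambda|$.

However, since $Y$ is injective, that law is carried by a Borel set meeting each line parallel to the fourth axis at most once. Such a set has Lebesgue measure zero by Fubini's theorem. This contradiction proves the theorem. ∎
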